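# Random Experiments Are Near-Optimal for Every Analytic Temporal Causal System without Instantaneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

How many intervention experiments does it take to identify latent causal variables from temporal sequences? We determine this number for each individual system, up to an additive logarithm. We consider $K$ scalar variables without instantaneous effects, observed through a smooth invertible function. Transition densities are positive and real-analytic, each variable has one non-trivial intervention, and the temporal graph is unrestricted. We make no assumption of sufficient variability or genericity. To every such system we attach an explicit ratio of ranks $\alpha\in[0,K]$. Given exact transition distributions, any identifying design needs at least $\max\{\alpha-1,\ \log_2K+1\}$ experiments, even if it is chosen with full knowledge of the system. Conversely, passive observation and $\alpha+4\log_2K+O(1)$ uniformly random experiments suffice with probability $0.99$. If the targets are hidden, $4\alpha+O(\log K)$ random experiments suffice up to a permutation. The proof rests on a Darmois–Skitovich theorem for sums of independent random curves that carry intervention codes.

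## 1 INTRODUCTION

Causal representation learning tries to recover the variables of a causal system from entangled observations such as video frames. Interventions make this possible, but each new experiment has a cost. Lippe et al. (2022b) therefore asked how many experiments are needed. They showed that $\lfloor\log_2K\rfloor+2$ is the least number that meets the identifiability condition of CITRIS (Lippe et al., 2022a). That condition concerns only the pattern of intervention targets. Their count leaves open how many experiments a given system actually requires, and how to choose them when the system is unknown.

In this paper, we answer both questions for scalar variables without instantaneous effects, smooth invertible observations, and positive analytic transition densities. Let $N^*$ be the least number of experiments that identifies a given system within this class. We define a number $\alpha$ from the ranks of the system's score functions and prove

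$$\max\{\alpha-1,\ \log_2K+1\}\ \le\ N^*\ \le\ \alpha+4\log_2K+14. \qquad (1)$$

The upper bound is attained by choosing each target with a fair coin. Knowledge of the system, or an adaptive choice of experiments, can thus save at most $O(\log K)$ experiments.

Identifiability theorems for temporal data usually assume that the mechanisms vary sufficiently, and are silent when they do not. The only non-degeneracy assumption in (1) is that each intervention changes its target in at least one context. It follows that logarithmically many experiments suffice exactly when $\alpha=O(\log K)$. This cannot be read off the causal graph. We give two systems that differ only in their noise distribution and need $\Theta(\log K)$ and $\Theta(K)$ experiments, respectively.

The lower bound $\alpha-1$ comes from two familiar ambiguities, measure-preserving flows and Gaussian rotations. The main work is to show that all other ambiguities together cost only $O(\log K)$ further experiments. Others do exist. For instance, two independent gamma variables of equal scale have independent sum and ratio (Lukacs, 1955).

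## 2 RELATED WORK

### 2.1 INTERVENTION DESIGN

For observed variables, $\lfloor\log_2K\rfloor+1$ experiments suffice to find the causal graph and are needed in the worst case (Eberhardt et al., 2005). Such designs correspond to separating systems (Hyttinen et al., 2013). Hu et al. (2014) showed that randomization helps. Squires et al. (2020) and Choo et al. (2022) compare a strategy with the best design for the particular graph. We carry this instance-wise comparison over to latent variables.

### 2.2 CAUSAL REPRESENTATION LEARNING

Nonlinear ICA and its temporal variants obtain identifiability from sufficient variability (Hyvärinen et al., 2019; Khemakhem et al., 2020; Yao et al., 2022), sometimes combined with sparsity (Lachapelle et al., 2022). For static nonparametric models with causal edges, two perfect interventions per variable suffice under a discrepancy condition (von Kügelgen et al., 2023; Varıcı et al., 2024). Logarithmic counts are known for linear models (Lee et al., 2026) and for paired samples that share exogenous noise (Cao et al., 2026). Acartürk et al. (2026) identify a block of variables from a rank condition on score differences.

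The closest work is CITRIS, its extension to instantaneous effects, which assumes that symmetries are broken (Lippe et al., 2023a), and BISCUIT (Lippe et al., 2023b). BISCUIT states a logarithmic bound for hidden targets under either *time variability* or *dynamics variability*. The first condition implies $\alpha\le1$. The second is compatible with $\alpha=K$, and so cannot give a logarithmic bound by itself (Section 4). To our knowledge, no earlier result gives matching bounds for every system in a nonparametric class.

Our proofs use several existing ideas. Mixed second derivatives of log-likelihood ratios are the tool of Hyvärinen et al. (2019). Measure-preserving ambiguities appear in Hyvärinen and Pajunen (1999) and Buchholz et al. (2022), and proportional Gaussian variances in Pham and Cardoso (2001). We treat sums of ridge functions as in Kagan et al. (1973). Our counting lemma extends the argument of Odlyzko (1988) on binary vectors in a subspace. A link between the rank of randomly scaled matrices and matroid union appears in Naderializadeh et al. (2015).

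## 3 INSTANCE-WISE INTERVENTION DESIGN

We first fix the setting. We then give necessary and sufficient conditions on a design, and show that random designs nearly close the gap between them.

### 3.1 TEMPORAL INTERVENED SEQUENCES

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. The latent state $C^t\in\mathbb R^K$ is observed as $X^t=g(C^t)$. Each transition takes place in an observed *context* $u\in\mathcal U$. In a temporal sequence the context is the previous frame $X^t$, which determines $C^t$. The proofs allow any non-empty set $\mathcal U$.

Variable $i$ has a passive mechanism $p_i^0(\cdot\mid u)$ and an intervened mechanism $p_i^1(\cdot\mid u)$. This covers soft and perfect interventions. An *experiment* is a target set $E\subseteq[K]$, under which $C^{t+1}$ has density

$$\prod_{i\in E}p_i^1(c_i\mid u)\prod_{i\notin E}p_i^0(c_i\mid u).$$

We write $P_E(\cdot\mid u)$ for the resulting law of $X^{t+1}$. A *system* consists of $g$ and the mechanisms, subject to three assumptions:

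- **(A1)** $g$ is a $C^\infty$ diffeomorphism from $\mathbb R^K$ onto the observation manifold $\mathcal X$.
- **(A2)** Each $p_i^b(\cdot\mid u)$ is a positive real-analytic density on $\mathbb R$. Its dependence on $u$ is arbitrary.
- **(A3)** For each $i$ there is a $u$ with $p_i^1(\cdot\mid u)\ne p_i^0(\cdot\mid u)$.

A *design* is a finite list of experiments. It reveals $P_E(\cdot\mid u)$ for each listed $E$ and every $u$.

**Definition 3.1.** *A design* identifies *a system if every system on $\mathcal X$ that gives the same laws has variables $\hat c_i=h_i(c_i)$, for diffeomorphisms $h_i$ of $\mathbb R$. It identifies the system* with hidden targets *if this holds up to a permutation, even when the competing system may use other target sets. The least size of an identifying design is $N^*$.*

As in CITRIS, a competing system may have any temporal graph.

### 3.2 CONDITIONS FOR IDENTIFYING THE CAUSAL VARIABLES

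Fix $u_0\in\mathcal U$. Two curves in $\mathbb R^{\mathcal U}$ describe how variable $i$ responds to the context and to its intervention:

$$Q_i(c_i)=\Big(\log\frac{p_i^0(c_i\mid u)}{p_i^0(c_i\mid u_0)}\Big)_{u},\qquad D_i(c_i)=\Big(\log\frac{p_i^1(c_i\mid u)}{p_i^0(c_i\mid u)}\Big)_{u}.$$

For non-empty $S\subseteq[K]$, put

$$q(S)=\max_c\ \dim\operatorname{span}\{Q_i'(c_i):i\in S\},\qquad r(S)=\max_c\ \dim\operatorname{span}\{D_i'(c_i):i\in S\}.$$

By (A3), $D_i'\not\equiv0$, so $r(S)\ge1$.

Call $S$ *Gaussian* if there are analytic diffeomorphisms $z_i$ of $\mathbb R$ and a single function $\sigma(u)$ such that

$$z_i(C_i)\sim\mathcal N\big(m_i^b(u),\sigma(u)^2\big)\quad\text{under } p_i^b(\cdot\mid u),\quad\text{for all } i\in S,\ b,\ u.$$

In that case $D_i'=z_i'a_i$ with $a_i=(m_i^1-m_i^0)/\sigma^2\in\mathbb R^{\mathcal U}$. Each $z_i$ is unique up to an affine map, so the maximal Gaussian sets are disjoint. We call them *Gaussian classes*.

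**Definition 3.2.** *Let $d(S)=|S|$ if $S$ is Gaussian, and $d(S)=|S|-q(S)$ otherwise. The* covering ratio *of the system is*

$$\alpha=\max_{\emptyset\ne S\subseteq[K]}\frac{d(S)}{r(S)}.$$

Intuitively, $d(S)$ counts the directions in $S$ that passive data leave open, and one experiment can fix at most $r(S)$ of them.

**Proposition 3.3.** *If $N$ experiments identify a system, then $N\ge\alpha-1$ and $N\ge\log_2K+1$. The first bound also holds with hidden targets.*

*Proof.* If $N<\alpha-1$, some $S$ has $d(S)\ge Nr(S)+2$. We build a competitor that mixes the variables in $S$.

Suppose $S$ is Gaussian. Experiment $E$ shifts the mean of $z_S$ by $(\mathbb 1[i\in E]\,\sigma(u)^2a_i(u))_{i\in S}$. Over all $u$ and all $N$ experiments, these shifts span at most $Nr(S)\le|S|-2$ dimensions. Let $R\neq I$ be a small rotation that fixes them all. The variables $Rz_S$ are independent Gaussians with passive means $Rm^0(u)$ and the original shifts. They define a system with the same laws, and $R$ is not a signed permutation.

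Otherwise, let $\mu$ be the passive law of $C_S$ in context $u_0$. Let $\mathcal F$ be the set of log-densities of the observed laws of $C_S$ relative to $\mu$. At every point, their differentials span at most $q(S)+Nr(S)\le|S|-2$ dimensions. Near a point where this dimension is maximal, there are local coordinates $y$ in which no member of $\mathcal F$ depends on $y_1$ or $y_2$. Let $\varrho$ be the density of $\mu$ in these coordinates, and let $\chi$ be a bump function. The flow of

$$\varrho^{-1}\big(\partial_{y_2}\chi\,\partial_{y_1}-\partial_{y_1}\chi\,\partial_{y_2}\big)$$

preserves $\mu$ and every member of $\mathcal F$. Composing $g$ with it therefore preserves all observed laws. A non-identity map of $\mathbb R^S$ with compact support is not componentwise, even up to a permutation.

Finally, if $K>2^{N-1}$, two variables have equal or complementary target patterns. Exchange them, and in the complementary case also exchange the two mechanisms of each. The laws are unchanged. ∎

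For the converse, consider a design $E_0=\emptyset,E_1,\dots,E_n$. Following Lippe et al. (2022b), give variable $j$ the code $b^j\in\{0,1\}^n$ with $b^j_e=\mathbb 1[j\in E_e]$. Put

$$\gamma_j=(Q_j,\ b^j\otimes D_j).$$

Let $\mathbb K$ be the field of quotients of analytic functions on $\mathbb R^K$. Ranks over $\mathbb K$ equal maximal pointwise ranks, since both are determined by minors. We use the following conditions:

- **(C1)** The codes are non-zero and distinct. Any two are then linearly independent.
- **(C2)** For all $i\ne j$, the vectors $\gamma_l'$ with $l\notin\{i,j\}$ are linearly independent over $\mathbb K$ modulo $\operatorname{span}(\gamma_i',\gamma_i'',\gamma_j',\gamma_j'')$.
- **(C3)** If a real vector $x$ is supported in a Gaussian class and $\sum_jx_j\,b^j\otimes a_j=b^k\otimes a$ for some $k$ and $a$, then $x_j=0$ for all $j\ne k$.
- **(C3′)** If such an $x$ satisfies $\sum_jx_j\,b^j\otimes a_j=\hat b\otimes a$ for some $\hat b\in\{0,1\}^n$ and $a$, then $x$ has at most one non-zero entry.

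**Proposition 3.4.** *Under (C1), (C2) and (C3), the design identifies the system. Under (C1), (C2) and (C3′), it identifies the system with hidden targets.*

The key tool is the next lemma, proved in Appendix A.3.

**Lemma 3.5 (Darmois–Skitovich with codes).** *Let $A,\hat A$ be finite sets of equal size. Let $\hat C_k$, $k\in\hat A$, be independent with positive analytic densities, and let $\tau_k=(\tau_{jk})_{j\in A}$ be analytic curves with $\det(\tau_{jk}'(\hat c_k))\not\equiv0$. Suppose that $T=\sum_k\tau_k(\hat C_k)$ has independent coordinates and a finite moment generating function near $0$. Suppose also that*

$$\sum_{j\in A}\tau_{jk}\,b^j=x_k\,\hat b^k+\text{const}\qquad(k\in\hat A), \qquad (2)$$

*where the $x_k$ are scalar functions, the $\hat b^k$ are binary vectors, and the $b^j$ are distinct non-zero binary vectors. Let $\mathcal G=\{j:T_j\text{ is Gaussian}\}$. Then $\hat A$ can be relabelled as $A$ so that:*

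1. *for $k\notin\mathcal G$, the only non-constant coordinate of $\tau_k$ is $\tau_{kk}$;*
2. *for $k\in\mathcal G$, $\tau_k=L_ky_k+\text{const}$, where the $y_k$ are scalar functions and the $L_k$ form a basis of $\mathbb R^{\mathcal G}$.*

We also use three classical theorems (Kagan et al., 1973):

- *Cramér:* non-constant independent summands of a Gaussian variable are Gaussian.
- *Marcinkiewicz:* a non-constant variable whose cumulant generating function is a polynomial is Gaussian.
- *Darmois–Skitovich:* if two linear forms in independent non-constant variables are independent, every variable that occurs in both is Gaussian.

Finally, we need two elementary facts.

**(F1)** If $U$ and $U+R$ are each independent of $R$, then $R$ is constant. Indeed, no probability law is invariant under a non-zero translation.

**(F2)** If an analytic function of a variable with positive continuous density has a bounded density, then it has no critical point. Indeed, an interval of length $\epsilon$ around a critical value has probability at least of order $\sqrt\epsilon$.

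*Proof of Proposition 3.4.* Mark the objects of a competing system with hats. With hidden targets, we may exchange mechanisms so that $\hat E_0=\emptyset$. Likelihood ratios do not depend on coordinates, so

$$\sum_j\gamma_j(c_j)=\sum_k\hat\gamma_k(\hat c_k). \qquad (3)$$

Let $J_{jk}=\partial c_j/\partial\hat c_k$. We show that every column of $J$ has only one non-zero entry.

**Step 1: the change of variables is analytic.** By (C2), a linear relation among the $\gamma_j'$ involves at most two of them. By (C1) and $D_j'\ne0$, it is then trivial. Hence some $K$ coordinates of the left side of (3) have a Jacobian determinant that is not identically zero. Lemma A.1 shows that $\hat c\mapsto c$ is an analytic diffeomorphism. All derivatives below therefore have entries in $\mathbb K$.

**Step 2: curvature splits the variables into blocks.** Let $\mathcal T=\operatorname{span}_{\mathbb K}(\gamma_1',\dots,\gamma_K')$. Let $\nu_j$ and $\hat\nu_k$ be the classes of $\gamma_j''$ and $\hat\gamma_k''$ modulo $\mathcal T$. Differentiating (3) in $\hat c_k$ and $\hat c_l$ gives $\sum_jJ_{jk}J_{jl}\nu_j=\mathbb 1[k=l]\,\hat\nu_k$. Multiplying by $J^{-1}$ gives

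$$J_{jk}\,\nu_j=(J^{-1})_{kj}\,\hat\nu_k. \qquad (4)$$

For a line $\Lambda$ in the quotient space, put $A_\Lambda=\{j:0\ne\nu_j\in\Lambda\}$ and $\hat A_\Lambda=\{k:0\ne\hat\nu_k\in\Lambda\}$. By (4), $c_{A_\Lambda}$ and $\hat c_{\hat A_\Lambda}$ are functions of each other, so the two sets have equal size. The same is then true of the sizes of $A_0=\{j:\nu_j=0\}$ and $\hat A_0=\{k:\hat\nu_k=0\}$.

**Step 3: the unresolved blocks are exponential families.** For each $j$, choose a non-constant coordinate $T_j$ of $D_j$. Let a dot denote $(T_j')^{-1}\,d/dc_j$.

Suppose that $i\ne j$ lie in the same $A_\Lambda$, or that $i\in A_0$ and $j\neq i$ is arbitrary. Then $\ddot\gamma_i-\lambda\ddot\gamma_j\in\mathcal T$ for some $\lambda\in\mathbb K$, with $\lambda=0$ in the second case. By (C2), this vector equals $x\dot\gamma_i+y\dot\gamma_j$ for some $x,y\in\mathbb K$. Since $b^i$ and $b^j$ are independent, $\ddot D_i=x\dot D_i$ and $\lambda\ddot D_j=-y\dot D_j$. The coordinates $T_i$ and $T_j$ of these equations give $x=y=0$. Therefore

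$$\ddot D_i=0,\qquad\ddot\gamma_i=\lambda\ddot\gamma_j.$$

In the first case, the non-zero vectors $\ddot\gamma_i$ and $\ddot\gamma_j$ depend on different variables. Their common direction is therefore a constant vector $v$. Integration gives constant vectors $w_j$ and analytic functions $\phi_j$ with

$$\gamma_j=\begin{cases}T_jw_j+\text{const}&\text{if } j\in A_0,\\ T_jw_j+\phi_jv+\text{const}&\text{if } j\in A_\Lambda,\ |A_\Lambda|\ge2.\end{cases} \qquad (5)$$

In both cases $D_j=T_j\bar a_j+\text{const}$ for a constant $\bar a_j\ne0$. Within each block, the vectors $w_j$, together with $v$ where present, are linearly independent. This holds because the $\dot\gamma_j$ are independent and $v\notin\mathcal T$.

Apply to (3) finite combinations of coordinates that are dual to $(w_j)_{j\in A_0}$. For $j\in A_0$ this gives

$$T_j=\sum_{k\in\hat A_0}\tau_{jk}(\hat c_k)+R_j.$$

By Step 2, $R_j$ is a function of the variables outside $A_0$, and equally of those outside $\hat A_0$. Under $P_\emptyset(\cdot\mid u_0)$, both $T_j$ and the sum are independent of $R_j$. By (F1), $R_j$ is constant. Thus $J$ is block diagonal, and (3) holds separately for each block $(A,\hat A)$ up to a constant.

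Consider a block covered by (5). Let $\Psi$ be the vector $(T_j)_{j\in A}$, extended by $\sum_{j\in A}\phi_j$ in the second case. By (3) and linear independence, $\Psi$ is a sum of analytic functions of the single variables $\hat c_k$. In particular $T_j=\sum_{k\in\hat A}\tau_{jk}(\hat c_k)$. The $D$-part of (3) gives, for each $k\in\hat A$,

$$\sum_{j\in A}\tau_{jk}\,b^j\otimes\bar a_j=\hat b^k\otimes\hat D_k+\text{const}.$$

Apply a linear functional that vanishes on no $\bar a_j$, and rescale the $T_j$. This yields (2).

Now tilt the passive law of $C_A$ in context $u_0$ by $\exp\langle\theta,\Psi\rangle$. Every integrable tilt keeps the $C_j$ independent and keeps the $\hat C_k$ independent. The integrable $\theta$ form a convex set that contains $0$ and the parameters of all observed laws. These parameters span the whole space, by the linear independence just noted. The set therefore has an interior point. Under the corresponding tilt, all hypotheses of Lemma 3.5 hold.

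**Step 4: only Gaussian classes can mix.** Suppose $J_{ik}$ and $J_{jk}$ are non-zero with $i\ne j$. Their block is covered by (5), so Lemma 3.5 gives

$$T_{\mathcal G}=Ly+\text{const},$$

with $L$ invertible, $y_l=y_l(\hat c_l)$ and $L_{ik}L_{jk}\ne0$. This is an identity of functions, so it holds under every observed law.

Fix an observed law and suppose that $T_i$ is not Gaussian under it. By Darmois–Skitovich, only one $y_l$ involves $T_i$. Column $l$ of $L$ is then supported on $\{i\}$, so $l\ne k$. Hence $y_k$ is independent of $T_i$, although $T_i$ is the sum of $L_{ik}y_k$ and a term independent of $y_k$. This contradicts (F1).

So $T_i$ and $T_j$ are Gaussian under every observed law, and by (F2) they are diffeomorphisms of $\mathbb R$. Computing $\operatorname{Cov}(T_i,y_k)$ in two ways gives

$$L_{ik}\operatorname{Var}y_k=(L^{-1})_{ki}\operatorname{Var}T_i,$$

and likewise for $j$. Thus $\operatorname{Var}T_i/\operatorname{Var}T_j$ is the same in all experiments and contexts.

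By (C1), some experiment contains exactly one of the two variables, say $i$. Comparison with $E_0$ shows that intervening on $i$ does not change its variance. Any experiment containing $j$ then shows the same for $j$. Since all mechanisms occur in the design, $\{i,j\}$ is a Gaussian set.

**Step 5: conclusion.** Differentiating (3) gives

$$\sum_jJ_{jk}\,b^j\otimes D_j'=\hat b^k\otimes\hat D_k'. \qquad (6)$$

By Step 4, a column with two non-zero entries is supported in a Gaussian class. Evaluate (6) at a point where both entries are non-zero, and take $x_j=J_{jk}z_j'$. This contradicts (C3) if the targets are known, and (C3′) if they are hidden. The change of variables is therefore componentwise up to a permutation. If the targets are known, (6) shows that $J_{jk}\ne0$ implies $b^j=b^k$, so the permutation is the identity. ∎

### 3.3 DERIVING THE MINIMAL NUMBER OF EXPERIMENTS

Now let the bits $b_e^j$ be independent fair coins. A union bound over the possible supports of a linear relation would lose a constant factor in $\alpha$. We avoid this by fixing only a basis of the support.

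**Lemma 3.6.** *Let $(a_j)_{j\in I}$, with $|I|\le K$, be non-zero vectors in a space $\mathcal A$ over a field $\mathbb F\supseteq\mathbb R$, and let $r$ be their rank function. Let $x:V\to\mathbb F^I$ and $\ell_e:V\to\mathcal A$ be fixed linear maps. Suppose that $V_S=\{\xi:\operatorname{supp}x(\xi)\subseteq S\}$ has dimension at most $\beta r(S)$ for all non-empty $S$. For $\rho\ge1$, the probability that*

$$\sum_jb_e^j\,x_j(\xi)\,a_j=\ell_e(\xi)\qquad(e=1,\dots,n)$$

*has a solution with $r(\operatorname{supp}x(\xi))=\rho$ is at most $(3Kn\,2^{\beta-n})^\rho$.*

*Proof.* The support of such a solution contains a set $B$ of $\rho$ independent vectors. There are at most $K^\rho$ choices of $B$; fix one. Let $F$ index all vectors in the span of $B$, so that $\xi\in V_F$. Condition on the codes outside $B$ and apply functionals dual to $(a_j)_{j\in B}$. The equations imply

$$\psi_{ej}(\xi):=b_e^j\,x_j(\xi)-\lambda_{ej}(\xi)=0,\qquad(e,j)\in[n]\times B,$$

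where the $\lambda_{ej}$ are fixed linear forms on $V_F$. Call an outcome of the remaining $n\rho$ bits *bad* if these equations have a solution with $x_j(\xi)\ne0$ for all $j\in B$.

Let $X$ be the span of the forms $x_j$, $j\in B$, on $V_F$. Modulo $X$, the forms $\psi_{ej}$ do not depend on the remaining bits. Fix a set $P$ of positions that gives a basis of their span modulo $X$. Then $|P|\le\dim V_F-\dim X$. For each outcome, at most $\dim X\le\rho$ further positions $P'$ suffice to span all the $\psi_{ej}$.

The set $P'$ and the bits on $P\cup P'$ thus determine the solution space. For a bad outcome, the solution space determines every bit, through $b_e^j=\lambda_{ej}(\xi)/x_j(\xi)$. Hence at most

$$\sum_{m\le\rho}\binom{n\rho}{m}2^{\dim V_F}\le(3n)^\rho\,2^{\beta\rho}$$

of the $2^{n\rho}$ outcomes are bad. ∎

Put $\varepsilon=3Kn\,2^{\alpha+4-n}$ and assume $\varepsilon\le1/2$, so that $\sum_{\rho\ge1}\varepsilon^\rho\le2\varepsilon$. We bound the failure probability of each condition.

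**(C1)** fails with probability at most $K^22^{-n}\le K^2\varepsilon$.

**(C2).** Fix $i\neq j$ and condition on $b^i,b^j$. Let $W=\operatorname{span}(\gamma_i',\gamma_i'',\gamma_j',\gamma_j'')$, and write its elements as $w=(w_0,\dots,w_n)$, where $w_0$ is the $Q$-part. Apply the lemma over $\mathbb K$ to the vectors $D_l'$, $l\notin\{i,j\}$, with

$$V=\Big\{(x,w):w\in W,\ \sum_lx_lQ_l'=w_0\Big\},\qquad\ell_e(x,w)=w_e.$$

Here $\dim V_S\le|S|-q(S)+4\le(\alpha+4)r(S)$. Summing over pairs, (C2) fails with probability at most $K^2\varepsilon$.

**(C3).** Let $I$ be a Gaussian set and fix $\hat b\in\{0,1\}^n$. Consider the equation $\sum_{j\in I}x_jb^j\otimes a_j=\hat b\otimes a$. If $\hat b=0$, take $\ell_e=0$. Otherwise, condition on one row $e_0$ with $\hat b_{e_0}=1$. This row determines $a$, and we use the other $n-1$ rows with $\ell_e(x)=\hat b_e\sum_jb^j_{e_0}x_ja_j$.

Since $|S|\le\alpha r(S)$ for $S\subseteq I$, a solution whose support has rank $\rho$ exists with probability at most $\varepsilon^\rho$. For (C3), condition on $\hat b=b^k$, absorb the term $j=k$ into $a$, and let $I$ be a Gaussian class with $k$ removed. Summing over $k$ and the classes gives at most $2K^2\varepsilon$.

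The total for (C1)–(C3) is at most $4K^2\varepsilon=192K^3n\,2^{\alpha-n}$. Write $n=\alpha+4\log_2K+s$ with $s\geq0$. Then $n\le K(5+s)$, so the total is at most $192(5+s)2^{-s}$. This is at most $\delta$ when $s\ge12+2\log_2(1/\delta)$, and then $\varepsilon\le1/2$ holds as well.

**(C3′).** For supports of rank at least two, sum the bound $\varepsilon^\rho$ over $\rho$, the classes and all $\hat b$. This gives at most $2K2^n\varepsilon^2$.

It remains to treat supports of rank one that contain two indices $i\neq j$. Let $F$ be the set of $l$ in their class with $a_l$ parallel to $a_i$, so $|F|\le\alpha$. After rescaling, the equations read $\sum_{l\in F}b_e^lx_l=\hat b_ey$ with $y\in\mathbb R$. Condition on the codes other than $b^i,b^j$.

Modulo $x_i,x_j,y$, these equations are fixed. As in Lemma 3.6, a fixed set of at most $|F|-2$ rows and at most three further rows determine the solution space. Specify the further rows, and specify $(b_e^i,b_e^j,\hat b_e)$ on all these rows. Then choose a solution with $x_ix_j\ne0$.

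The numbers $0,x_i,x_j,x_i+x_j$ take at least three values, whereas $\hat b_ey$ takes at most two. In every other row, at most three of the four values of $(b_e^i,b_e^j)$ are therefore possible. This case has total probability at most

$$K^2(n+1)^3(8/3)^{\alpha+1}(3/4)^n.$$

Note that $(8/3)(3/4)^4<1$. For $n=4\alpha+t$, all the failure probabilities are thus bounded by a fixed polynomial in $K$ and $t$ times $(3/4)^t$.

Together with Propositions 3.3 and 3.4, these estimates prove our main result.

**Theorem 3.7.** *Consider any system satisfying (A1)–(A3), with covering ratio $\alpha$, and let $0<\delta<1$.*

1. *Every identifying design has at least $\max\{\alpha-1,\ \log_2K+1\}$ experiments.*
2. *The passive experiment and $n$ independent uniformly random experiments identify the system with probability at least $1-\delta$, provided that*
$$n\ \ge\ \alpha+4\log_2K+2\log_2(1/\delta)+12.$$
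3. *With hidden targets, $\alpha-1$ experiments are necessary. The same random design succeeds with probability at least $1-\delta$ if $n\ge4\alpha+c_0\log(K/\delta)$, for an absolute constant $c_0$.*

Taking $\delta$ close to $1$ gives (1). Algorithm 1 summarizes the design. It uses no knowledge of the system, and $\alpha$ determines only how long it must run.

---

**Algorithm 1** Random intervention design.

**Require:** number of variables $K$

1. Observe the system passively.
2. For $e=1,2,\dots$, include each variable in $E_e$ independently with probability $1/2$, and perform $E_e$.

---

Under (C1), every mechanism occurs in some experiment. The design in part 2 therefore also determines the mechanisms, the temporal graph, and the outcomes of all $2^K$ possible experiments.

## 4 EXAMPLES

Table 1 evaluates the theorem on five families of systems. The observation function is arbitrary in each.

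Table 1: Covering ratios and minimal numbers of experiments.

| Passive mechanism | Intervention | $\alpha$ | $N^*$ |
|---|---|---|---|
| independent of the past | also independent of the past | $K$ | $K+O(\log K)$ |
| $C_i^t/2$ + standard Gaussian noise | adds $1$ | $K$ | $K+O(\log K)$ |
| $C_i^t/2$ + logistic noise | adds $1$ | $0$ | $\Theta(\log K)$ |
| $C_i^t/2$ + standard Gaussian noise | doubles the variance | $0$ | $\Theta(\log K)$ |
| $f_i(C^t)$ + standard Gaussian noise | adds $a_i(C^t)\not\equiv0$ | $\max_S\frac{\lvert S\rvert}{\dim\operatorname{span}\{a_i:i\in S\}}$ | $\alpha+O(\log K)$ |

In the first row, $q=0$ and $r=1$. For $K\ge6$, no design with $\lfloor\log_2K\rfloor+2$ experiments identifies such a system. The count of Lippe et al. (2022b) is correct for the pattern condition, but that condition alone does not ensure identification. This row includes interventions that replace $\mathcal N(0,1)$ by $\mathcal N(0,2)$, which satisfy the dynamics variability condition of BISCUIT.

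Rows two to four share one causal graph. In row two, $[K]$ is Gaussian and $r=1$. In rows three and four, each $Q_i'$ depends on a different coordinate of the previous state, so $q(S)=|S|$. Neither has a Gaussian set: in row three $D_i$ is bounded, and in row four the intervention changes the variance.

In the last row, every set is Gaussian. By the theorem of Edmonds (1965), $\lceil\alpha\rceil$ is the least number of linearly independent groups into which the effects $a_i$ can be partitioned. If they are in general position in a space of dimension $\rho\le K$, then $N^*=K/\rho+O(\log K)$.

## 5 CONCLUSION

For scalar temporal systems with analytic mechanisms and no instantaneous effects, one ratio of ranks determines the number of experiments up to an additive logarithm, and random targets attain it. Variability assumptions are replaced by a quantity that measures how many experiments a lack of variability costs.

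The result concerns exact distributions and smooth invertible observations. It does not cover the multidimensional variables or the observation noise allowed in CITRIS. The lower bound assumes no prior restriction on the temporal graph, and the constant in front of $\log_2K$ is not optimized. Instance-wise bounds with instantaneous effects or finite samples are natural next questions.

## A PROOFS OF THE LEMMAS

### A.1 ANALYTICITY OF THE CHANGE OF VARIABLES

We use the following result of Malgrange (1966, Chapter VI, Proposition 3.11). If a germ of a $C^\infty$ manifold lies in a real-analytic germ of the same dimension, then it is a germ of an analytic manifold.

**Lemma A.1.** *Let $F,\hat F:\mathbb R^K\to\mathbb R^K$ be analytic with $\det DF\not\equiv0$. Every $C^\infty$ diffeomorphism $h$ of $\mathbb R^K$ with $F\circ h=\hat F$ is analytic.*

*Proof.* The graph of $h$ lies in $Z=\{(\hat c,c):F(c)=\hat F(\hat c)\}$. Outside $\Sigma=\{\det DF(c)=0\}$, the set $Z$ is a manifold of dimension $K$.

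At a point of the graph, let $Z'$ be the union of the irreducible components of the germ of $Z$ that are not contained in $\Sigma$. Points outside $\Sigma$ are dense in the graph, so $Z'$ contains the germ of the graph. A proper analytic subgerm of an irreducible germ has smaller dimension, so $\dim Z'=K$. By Malgrange's result, the graph is an analytic manifold. Hence $h$ is analytic. ∎

### A.2 A CHARACTERIZATION OF THE GAMMA LAW

**Lemma A.2.** *Let $G$ and $x$ be analytic functions of one real random variable with a positive analytic density, with $G$ non-constant. Suppose $M(s,t)=\mathbb E\exp(sG+tx)$ is finite near $0$. Suppose that $\log M(0,t)$ is not a polynomial, but that $\log M(s,t)-\log M(0,t)$ is a polynomial in $t$ of bounded degree for all small $s$. Then there are $\lambda\ne0$ and $\beta>0$, determined by the law of $x$, such that $W=\beta\exp(\lambda x)$ has a gamma law of unit scale and $G$ is an affine function of $W$.*

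*Proof.* Write $M_0(t)=M(0,t)$ and

$$M(s,t)=M_0(t)\exp\sum_{m=0}^{d}f_m(s)\,t^m,\qquad f_d\not\equiv0. \qquad (7)$$

The $f_m$ are holomorphic near $0$ and vanish at $0$. The identity extends to small complex $s$ and to $t$ in a strip around the imaginary axis.

If $d=0$, then $G$ and $x$ are independent. This is impossible, because $G$ has no atoms, while the non-constant analytic function $x$ has countable level sets. So $d\ge1$.

By the open mapping theorem, some small $s$ has $\operatorname{Re}(f_d(s)\,\mathrm i^d)>0$. Since $M(s,\mathrm iy)$ is bounded for real $y$, (7) gives

$$|M_0(\mathrm iy)|\le C\exp(-c|y|^d)$$

with $C,c>0$, first for $y>0$ and then for all $y$ by conjugation. Thus $x$ has a bounded density $p$ that is analytic on all of $\mathbb R$. By (F2), $x$ is a diffeomorphism onto an interval. This interval is $\mathbb R$, since $p$ cannot vanish on an open set. So $p>0$, and $G$ is an analytic function of $x$.

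*Case $d\ge2$.* For sufficiently small real $s$, (7) gives the same decay for $M(s,\mathrm iy)$, with $c/2$ in place of $c$. By Fourier inversion, $\exp(sG)\,p$ extends to an entire function $F_s$ of order at most $2$.

We have $(F_{s/m}/F_0)^m=F_s/F_0$ for every positive integer $m$. The order of any zero or pole of $F_s/F_0$ is therefore divisible by every $m$, so there are none. By Hadamard's factorization theorem, $G$ is a polynomial in $x$ of degree at most $2$. After an affine change of $G$ and a translation of $x$, we may assume $G=x$ or $G=x^2$.

Differentiating (7) in $s$ at $0$ now shows that every even derivative of $M_0$ is a polynomial times $M_0$. The equation for $M_0''$ shows that $M_0$ extends to an entire function of finite order. Hence all exponential moments of $x$ are finite.

Suppose $M_0(t_0)=0$. Then all even derivatives vanish at $t_0$, so $M_0$ is odd about $t_0$. The function $\exp(t_0x)p(x)$ then has an odd Fourier transform and is itself odd. This contradicts $p(0)>0$. So $M_0$ has no zeros, and $\log M_0$ is a polynomial by Hadamard's theorem. This contradicts the hypothesis.

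*Case $d=1$.* Here we repeat the classical calculation for location families that are also exponential families (Ferguson, 1962). With $\ell=\log p$, (7) says

$$sG(x)+\ell(x)=f_0(s)+\ell(x-f_1(s)).$$

The first derivative at $s=0$ gives $G=f_0'(0)-f_1'(0)\ell'$, so $f_1'(0)\ne0$. The second gives $\ell''=\lambda\ell'+\text{const}$ for some $\lambda$. Since $x$ is not Gaussian, $\lambda\ne0$. Hence

$$\ell(x)=\vartheta\lambda x-\beta\exp(\lambda x)+\text{const},$$

and integrability forces $\vartheta,\beta>0$. Thus $W$ is gamma with shape $\vartheta$, and $G$ is affine in $W$. ∎

### A.3 PROOF OF LEMMA 3.5

Subtract constants so that (2) has no constant term, and put $x_k=0$ if $\hat b^k=0$. By independence, each $\tau_k(\hat C_k)$ has a finite moment generating function near $0$. Tilting by $\exp\langle\eta,T\rangle$ for small $\eta$ preserves the independence of the $T_j$ and of the $\hat C_k$.

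**Gaussian coordinates are sums of straight lines.** Fix $j\in\mathcal G$. Under every small tilt, $T_j$ is Gaussian with the same variance. Suppose $y=\tau_{jk}(\hat C_k)$ is non-constant. By Cramér's theorem it is Gaussian under every small tilt, and by (F2) it is a coordinate for $\hat C_k$.

Up to a constant, each $\langle\eta,\tau_k\rangle$ is then a log-ratio of Gaussian densities in $y$. So $\tau_k=H_ky^2+L_ky+\text{const}$ for constant vectors $H_k,L_k$. The tilted variance of $y$ is $(\pi_k-2\langle\eta,H_k\rangle)^{-1}$ for some $\pi_k>0$. These variances sum over $k$ to a constant. Differentiating twice in $\eta$ shows that every $H_k$ is zero.

Let $\hat{\mathcal G}$ be the set of $k$ for which some $\tau_{jk}$ with $j\in\mathcal G$ is non-constant. For these $k$, we have $\tau_k=L_ky_k+\text{const}$ with $y_k$ Gaussian. The determinant condition gives $|\hat{\mathcal G}|\ge|\mathcal G|$.

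**The codes match the remaining coordinates.** Put

$$\kappa_j(t)=\log\mathbb E\exp(tT_j),\qquad\hat\kappa_k(\eta,t)=\log\mathbb E\exp(\langle\eta,\tau_k\rangle+tx_k).$$

By (2) and independence, for small $\eta$ and small $\omega\in\mathbb R^n$,

$$\sum_j\kappa_j\big(\eta_j+\langle\omega,b^j\rangle\big)=\sum_k\hat\kappa_k\big(\eta,\langle\omega,\hat b^k\rangle\big). \qquad (8)$$

Fix $j$. For each code in (8) other than $b^j$, differentiate in $\omega$ along a direction orthogonal to that code but not to $b^j$. This shows that

$$t\ \mapsto\ \kappa_j(\eta_j+t)-\sum_{k:\ \hat b^k=b^j}\hat\kappa_k(\eta,t)$$

is a polynomial of degree less than $2|A|$.

The terms with $k\in\hat{\mathcal G}$ have degree at most two. If $j\notin\mathcal G$, then $\kappa_j$ is not a polynomial, by Marcinkiewicz's theorem. So some $k\notin\hat{\mathcal G}$ has $\hat b^k=b^j$. The $b^j$ are distinct and $|\hat A\setminus\hat{\mathcal G}|\le|A\setminus\mathcal G|$, so this correspondence is a bijection. Relabel so that $\hat{\mathcal G}=\mathcal G$ and $\hat b^k=b^k$ for $k\notin\mathcal G$. For these $k$,

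$$\hat\kappa_k(\eta,t)-\kappa_k(\eta_k+t)\ \text{ is a polynomial in } t\text{ of bounded degree.} \qquad (9)$$

The vector $T_{\mathcal G}$ is now an invertible affine function of $(y_k)_{k\in\mathcal G}$. For $j\notin\mathcal G$ and $k\in\mathcal G$, it follows that $0=\operatorname{Cov}(T_j,y_k)=L_{jk}\operatorname{Var}y_k$. This proves part 2.

**The remaining curves are parallel to the axes.** Call $k\notin\mathcal G$ *mixed* if some $\tau_{jk}$ with $j\ne k$ is non-constant. In (9), take $\eta=0$, and then $\eta=s\,\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. The hypotheses of Lemma A.2 follow for $G=\tau_{jk}$ and $x=x_k$.

So all $\tau_{jk}$ with $j\ne k$ are affine in one gamma variable $W_k=\beta_k\exp(\lambda_kx_k)$, of shape $\vartheta_k$. By (2),

$$\tau_k=x_k\mathbf e_k+W_k\zeta^k+\text{const},\qquad\zeta^k\ne0,\qquad\sum_j\zeta^k_jb^j=0.$$

In particular, $\zeta^k$ has at least two non-zero entries. The gamma integral gives, up to an affine function of $\eta$,

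$$\hat\kappa_k(\eta,0)=\log\Gamma(\vartheta_k+\eta_k/\lambda_k)-(\vartheta_k+\eta_k/\lambda_k)\log\big(1-\langle\eta,\zeta^k\rangle\big).$$

At $\omega=0$, every other term of (8) is quadratic or depends on a single coordinate of $\eta$. Group the mixed indices by their vector $\zeta$, and put

$$w_\zeta=1-\langle\eta,\zeta\rangle,\qquad\Theta_\zeta=\sum_{k:\ \zeta^k=\zeta}(\vartheta_k+\eta_k/\lambda_k).$$

For all $i\ne j$, the rational function $\sum_\zeta\partial_i\partial_j(\Theta_\zeta\log w_\zeta)$ is then constant.

Suppose a mixed index exists. Choose one $\zeta$ and $i\ne j$ with $\zeta_i\zeta_j\ne0$. If the affine function $\Theta_\zeta$ is not a multiple of $w_\zeta$, the term of $\zeta$ has a double pole along $\{w_\zeta=0\}$. Otherwise $\Theta_\zeta=\Theta_\zeta(0)\,w_\zeta$ with $\Theta_\zeta(0)>0$. The term then equals $\Theta_\zeta(0)\,\zeta_i\zeta_j/w_\zeta$, which has a simple pole there.

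The other terms have their poles on different hyperplanes, so the sum is not constant. This contradiction shows that no index is mixed, and proves part 1. ∎
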